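# Sharp Worst-Case Distortion for Flattenings with Many Cones

Claude

*Autonomous unpublished manuscript*

A cone flattening maps a curved surface onto a polyhedral one, which can then be unfolded without stretching. Cones are usually chosen to make an *average* of the distortion small, because the scale factor of a conformal map degenerates at every cone. This paper asks how small the *worst* length distortion can be when $n$ cones are allowed and the map need not be conformal. We consider smooth, closed, oriented surfaces. If the curvature is strictly positive and $n$ is sufficiently large, the least possible ratio of largest to smallest stretch is exactly $n/(n-2)$, whatever the shape of the surface. If the curvature is strictly negative and $n$ is sufficiently large, it is exactly $1+|\chi|/n$, where $\chi$ is the Euler characteristic. With no assumption on the curvature $K$, it is $1+\frac{1}{2\pi n}\int|K|\,dA+o(1/n)$. The maps are obtained by arranging the cones of a conformal flattening in rows and correcting the flattening in a disk around each cone.

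Additional Key Words and Phrases: cone singularities, bi-Lipschitz maps, polyhedral approximation, mathematical cartography

## 1 INTRODUCTION

How faithfully can a globe be drawn on a polyhedron with $n$ vertices? Soliman, Slepčev, and Crane [2018] study conformal maps onto polyhedral surfaces and minimize the $L^2$ norm of the log scale factor. They point out (Sec. 4.1.2 of their paper) that the worst distortion of such a map cannot be minimized, since it is infinite at every cone. They also ask how distortion might be optimally driven below a prescribed bound.

The infinity is a consequence of conformality. A cone can be mapped to the plane with bounded stretch, so the worst-case question makes sense once other maps are allowed. Let $D_n$ be the least ratio of largest to smallest stretch, over all maps of a given surface onto polyhedral surfaces with at most $n$ cones. For a smooth, closed, oriented surface we prove that:

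- if $K>0$ everywhere, then $D_n=n/(n-2)$ for all sufficiently large $n$;
- if $K<0$ everywhere, then $D_n=1+|\chi|/n$ for all sufficiently large $n$;
- in every case, $n(D_n-1)\to\frac1{2\pi}\int|K|\,dA$.

In the first two statements, the geometry affects only how large $n$ must be. A long ellipsoid and a round sphere eventually have the same $D_n$.

Two things force distortion: the angle missing at each cone, and the curvature spread between the cones. The first alone gives the values above as lower bounds. Our contribution is to show that the second need not add anything. The proof rests on an inequality for the potential of points arranged in rows, which holds with a small margin however the rows are shifted (Sec. 4.3). We then show that exactly $n$ points can be arranged in this way on any closed oriented surface, with no exceptional places (Sec. 5.1). This matters because one bad neighborhood would spoil a worst-case bound. Finally, we correct the conformal flattening near each cone (Sec. 5.3).

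**Remark.** *The proofs of the row inequality and of the cone placement are in Apps. A and B.*

## 2 RELATED WORK

*Cone Placement.* Cone flattenings were brought into geometry processing by Kharevych et al. [2006], and automatic placement by Springborn et al. [2008] and Ben-Chen et al. [2008]. Myles and Zorin [2013] and Soliman et al. [2018] show that enough cones make the integrated distortion arbitrarily small. Fang et al. [2021] search numerically for few cones under an $L^2$ bound. These works do not determine the optimal worst-case distortion.

*Bi-Lipschitz Maps.* We measure distortion as Milnor [1969] does. He proved that the azimuthal equidistant projection is the best planar map of a spherical cap, and our map near a cone is a variant of that projection. Bonk and Lang [2003] bound the distortion of complete surfaces homeomorphic to the plane in terms of their curvature, with cones as extremal examples. The lower bound at a single cone (Lemma 3.1) is known; see also Cattalani [2024]. It resembles the collapse of a plastic slab around a point support [Johansen 1962].

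*Polyhedral Approximation.* Burago [2004] proves bi-Lipschitz approximation by polyhedra for compact Alexandrov surfaces without peak points. On smooth surfaces, well-shaped triangulations of mesh size $h$ have distortion $1+O(h^2)$ [Dyer et al. 2015], which gives $D_n=1+O(1/n)$. To our knowledge this was the best upper bound, and the sharp constant was not known even for the round sphere.

*Point Configurations.* Hedenmalm and Xie [2026] construct $n$-point sets on any compact Riemann surface whose Green potentials are bounded above independently of $n$. One of their proofs uses the transverse sections of Donaldson [1996]. We need a specific numerical bound, so we construct sets whose local limits are all explicit. As in that literature, we correct an almost holomorphic section by solving a $\bar\partial$ equation [Hörmander 1965]. Our cutting of strips into cells of equal area follows the zonal partitions of Rakhmanov et al. [1994].

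## 3 BACKGROUND

Throughout, $(M,g)$ is a closed, connected, oriented $C^\infty$ surface with curvature $K$, area element $dA$, and Euler characteristic $\chi$. We write $\Delta=\operatorname{div}\nabla$.

### 3.1 Cone Metrics

A *polyhedral surface* is flat except at finitely many cones. A cone of total angle $2\pi\beta$, with $\beta>0$, has *cone angle* $2\pi(1-\beta)$. The cone angles sum to $2\pi\chi$. If

$$\Delta u=K-2\pi\sum_p(1-\beta_p)\,\delta_p,\tag{1}$$

then $(M,e^{2u}g)$ is polyhedral, with total angle $2\pi\beta_p$ at $p$. The identity map onto it is the *conformal flattening*.

### 3.2 Length Distortion

The *distortion* of a homeomorphism $f:M\to P$ is $\operatorname{dis}f:=\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})$, computed with intrinsic distances. For piecewise smooth $f$, it is the supremum of the larger principal stretch divided by the infimum of the smaller one.

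**Lemma 3.1.** *If $P$ has a cone of total angle $2\pi\beta$, then $\operatorname{dis}f\ge\max(\beta,1/\beta)$.*

*Proof.* Suppose that $f$ changes distances by factors in $[a,b]$ and sends $x$ to the cone point. The preimage of the circle of radius $r$ about $f(x)$ has length at most $2\pi\beta r/a$. It surrounds the ball of radius $r/b$ about $x$, so its length is at least $(2\pi-o(1))\,r/b$ as $r\to0$. Hence $b/a\ge1/\beta$. Applying the same argument to $f^{-1}$ gives $b/a\ge\beta$. □

### 3.3 Convergence of Curvature

**Theorem 3.2** ([Aleksandrov and Zalgaller 1967, p. 240]; see [Troyanov 2022, Theorem 2.6]). *Suppose that polyhedral distance functions on $M$ converge uniformly to that of $g$, and that their total absolute curvatures are bounded. Then their curvature measures converge weakly to $K\,dA$.*

## 4 FORMULATION

### 4.1 Basic Problem

We wish to evaluate

$$D_n:=\inf\{\operatorname{dis}f\;:\;f:M\to P\text{ a homeomorphism},\ P\text{ polyhedral with at most }n\text{ cones}\}.$$

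**Theorem 4.1.** *If $K$ vanishes nowhere, there is $n_0=n_0(M,g)$ such that, for every $n\ge n_0$,*

$$D_n=\begin{cases}n/(n-2)&\text{if }K>0,\\[2pt] 1+|\chi|/n&\text{if }K<0.\end{cases}$$

*For these $n$ the infimum is attained, and every minimizer has exactly $n$ cones, all of angle $2\pi\chi/n$. Some minimizer agrees with a conformal flattening outside $n$ disjoint disks.*

**Theorem 4.2.** *With no assumption on $K$,*

$$\lim_{n\to\infty}n(D_n-1)=\frac1{2\pi}\int_M|K|\,dA.$$

*Suppose that $K\not\equiv0$, and that $f_n$ are maps with at most $n$ cones for which $n(\operatorname{dis}f_n-1)$ has this limit. Then the measures $\nu_n:=\frac1n\sum_p\delta_p$, summed over the preimages of the cones, converge weakly to $|K|\,dA/\int|K|\,dA$.*

**Corollary 4.3.** *For $L>1$ sufficiently close to $1$, the least number of cones that allows distortion at most $L$ is $\lceil 2L/(L-1)\rceil$ if $K>0$, and $\lceil|\chi|/(L-1)\rceil$ if $K<0$. Whenever $K\not\equiv0$, this number is asymptotic to $\int|K|\,dA\,/\,(2\pi(L-1))$ as $L\to1$.*

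The corollary follows by inverting the two theorems.

### 4.2 Lower Bounds

If $\chi>0$, some cone has $\beta\le1-\chi/n$. If $\chi<0$, some cone has $\beta\ge1-\chi/n$. The inequality is strict for some cone unless there are exactly $n$ cones, all equal. Lemma 3.1 therefore gives the lower bound in Theorem 4.1, and shows that equality forces $n$ equal cones.

For Theorem 4.2, pass to a subsequence with $n(\operatorname{dis}f_n-1)\to\ell<\infty$ and $\nu_n\rightharpoonup\nu$. By Lemma 3.1, the pulled-back curvature measures satisfy

$$|\mu_n|\le2\pi n(\operatorname{dis}f_n-1)\,\nu_n.$$

After rescaling the polyhedra, Theorem 3.2 applies and gives $|K|\,dA\le2\pi\ell\,\nu$. Since $\nu(M)\le1$, we obtain $2\pi\ell\ge\int|K|\,dA$. If equality holds and $K\not\equiv0$, then $\nu$ is the stated measure.

The rest of the paper proves the upper bounds.

### 4.3 Local Picture

Near a cone with $\beta=1-\varepsilon$, the logarithms of the stretches must span an interval of length about $\varepsilon$. After dividing by $\varepsilon$, our task is to keep them in one interval of length $1$ over the whole surface. We first describe the planar model in which this will be done.

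A *row pattern* of aspect $t\in[\sqrt3/2,1]$ is a set of points on a family of parallel lines at spacing $\sqrt t$, with the points on each line at spacing $1/\sqrt t$. Each row may be shifted arbitrarily along its line. These patterns have density one, and they include the square and hexagonal lattices.

Put $T:=\pi t$. Magnify the plane by $\pi\sqrt t$, and choose a coordinate $z=x+iy$ in which the rows are $z_j+\pi\mathbb Z$ with $\operatorname{Im}z_j=jT$. The *row potential* is

$$U:=c+\sum_{j\in\mathbb Z}h(z-z_j),\tag{2}$$

where

$$h(z):=\frac1T\Big(\frac T2-|y|\Big)_+^2-\log\big|1-e^{2ix-2|y|}\big|,\qquad c:=\frac12\log\frac{8T}3-\frac T4-\frac16.$$

We regard $U$ as a function on the original plane, where $\Delta U=2\pi(1-\sum_p\delta_p)$. The family of all row potentials, in all positions, is compact in $L^1_{\rm loc}$.

For a holomorphic function $G$ on a disk about $0$, write $\widehat G(\zeta):=\int_0^1G(\tau\zeta)\,d\tau$.

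**Lemma 4.4.** *In any row pattern, the closed disks of area $2/3$ centered at the points are disjoint. Moreover:*

*(a) Outside the open disks, $0.003\le U\le0.3$.*

*(b) Let $\zeta=se^{i\phi}$ be a complex affine coordinate in which one of the disks is the unit disk. Then*

$$U=-\log s+\tfrac13s^2+\operatorname{Re}G(\zeta),$$

*where $G$ is holomorphic for $s<2$, $G(0)$ is real, and $|G|\le1$ for $s\le1$. On the circle $s=1$, the matrix*

$$E(\phi):=\begin{pmatrix}\frac43+3\operatorname{Re}\widehat G&\frac12\operatorname{Im}(3\widehat G-G)\\[2pt] \frac12\operatorname{Im}(3\widehat G-G)&\frac13+\operatorname{Re}G\end{pmatrix}$$

*has its eigenvalues in $[0.005,\,0.995]$.*

The proof is in App. A. The matrix $E$ will be the strain of the corrected map at the edge of the disk.

## 5 CONSTRUCTION

Fix a smooth function $k>0$ with $k\ge|K|$, and put

$$m:=\frac Kk,\qquad \varepsilon:=\frac1{2\pi n}\int_Mk\,dA,\qquad g_n:=\frac{k}{2\pi\varepsilon}\,g.$$

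Thus $|m|\le1$, and $g_n=ng_1$ has total area $n$.

### 5.1 Cone Positions

Around each $x\in M$, choose a centered holomorphic coordinate $z$ in which

$$g=e^{2\varphi}|dz|^2,\qquad\varphi=-\tfrac14K(x)|z|^2+O(|z|^3).\tag{3}$$

These charts can be taken of uniform size, with uniform bounds on all derivatives. The *blow-up chart* at $x$ is the positive multiple of $z$ in which $g_n$ is Euclidean at $x$. In blow-up charts, $g_n$ tends to the Euclidean metric smoothly on compact sets.

We say that functions $U_n$ on $M$ are *asymptotic to rows* if the following holds for every choice of points $x_n$. Read $U_n$ in the blow-up chart at $x_n$. Then every subsequence has a further subsequence that converges in $L^1_{\rm loc}(\mathbb C)$ to a row potential.

**Proposition 5.1.** *For all large $n$ there are sets $X_n$ of $n$ distinct points, and solutions of*

$$\Delta U_n=\frac k\varepsilon-2\pi\sum_{p\in X_n}\delta_p,\tag{4}$$

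*such that the functions $U_n$ are asymptotic to rows.*

The proof is in App. B. Eqn. 4 says that $\Delta_{g_n}U_n=2\pi(1-\sum\delta_p)$. In a convergent blow-up, the points therefore converge with multiplicity one. By elliptic regularity, the potentials converge smoothly once their logarithmic poles are subtracted. In particular, $U_n$ is bounded in $L^4(M,g)$.

### 5.2 Cone Angles

**Lemma 5.2.** *There are continuous functions $m_n\to m$ and $v_n\to0$, converging uniformly, such that*

$$u_n:=\varepsilon\big(m_n(U_n-\tfrac12)+v_n\big)$$

*solves Eqn. 1 with $\beta_p=1-\varepsilon m_n(p)$ for $p\in X_n$. If $m$ is constant, one can take $m_n=m$ and $v_n=0$.*

*Proof.* The constant case follows from Eqn. 4. In general, let $W:=U_n-\frac12$ and

$$\mathcal C[f]:=\Delta(fW)-f\Delta W=2\operatorname{div}(W\nabla f)-W\Delta f.$$

Then $\|\mathcal C[f]\|_{W^{-1,4}}\le C\|f\|_{C^2}$, uniformly in $n$. For a smooth function $r_n$, set $m_n:=m-\varepsilon r_n/k$. By Eqn. 4, Eqn. 1 is equivalent to

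$$\Delta v_n=r_n-\mathcal C[m]+\varepsilon\,\mathcal C[r_n/k].\tag{5}$$

Take $r_n:=e^{\tau_n\Delta}\mathcal C[m]+a_n$, where $\tau_n\to0$ so slowly that $\varepsilon\|e^{\tau_n\Delta}\mathcal C[m]\|_{C^2}\to0$. Requiring the right side of Eqn. 5 to have integral zero gives a linear equation for the constant $a_n$. Its coefficient tends to the area of $M$ and its constant term tends to zero, so $a_n\to0$. Hence $m_n\to m$.

Let $\Delta^{-1}$ act on the mean-zero part of its argument. It maps $W^{-1,4}$ boundedly into $W^{1,4}\subset C^{1/2}$. Therefore

$$v_n=(e^{\tau_n\Delta}-1)\Delta^{-1}\mathcal C[m]+\varepsilon\Delta^{-1}\mathcal C[r_n/k]$$

solves Eqn. 5 and tends uniformly to zero. □

Our polyhedral surface is $P_n:=(M,e^{2u_n}g)$.

### 5.3 Correcting the Map

At $p\in X_n$, let $\zeta=se^{i\phi}=z/R$, where $z$ is the coordinate of Eqn. 3. We choose $R$ so that the disk $s\le1$ has Euclidean area $2/3$ in the blow-up chart. Then $R^2$ is of order $\varepsilon$, and

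$$K(p)R^2=\tfrac43\,\varepsilon\,m(p).\tag{6}$$

For large $n$ these disks are disjoint, by Lemma 4.4.

**Proposition 5.3.** *There are absolute constants $s_0,\delta\in(0,1)$ such that, for large $n$, there is a piecewise smooth homeomorphism $f_n:M\to P_n$ with the following properties.*

*(i) It is the identity outside the disks $s\le1$.*

*(ii) In each core $0<s\le s_0$, at geodesic distance $r$ from $p$, its principal stretches are*

$$\beta_p^{-1/2}\Big(1-\frac{K(p)r^2}4\Big)\qquad\text{and}\qquad\beta_p^{1/2}\Big(1+\frac{K(p)r^2}{12}+O(r^3)\Big),$$

*where the implied constant depends only on $(M,g)$.*

*(iii) Outside the cores, the logarithms of its principal stretches have absolute value at most $(\frac12-\delta)\varepsilon$.*

*Proof. The map.* Write $\beta=\beta_p$. For $s<1.5$, the function $u_n+\varphi+(1-\beta)\log s$ is harmonic. Write it as $\varepsilon\operatorname{Re}G_p$, with $G_p$ holomorphic and $G_p(0)$ real. By Proposition 5.1 and Lemma 5.2, $G_p$ is bounded uniformly in $n$ and $p$. In the coordinate

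$$\omega:=\zeta\Big(\beta\int_0^1\tau^{\beta-1}e^{\varepsilon G_p(\tau\zeta)}\,d\tau\Big)^{1/\beta},$$

the metric of $P_n$ is the standard cone $R^2|\omega|^{2\beta-2}|d\omega|^2$. The distance to its tip is $R|\omega|^\beta/\beta$.

Let $\Phi$ send the point of $M$ with geodesic polar coordinates $(r,\theta)$ about $p$ to the point with $\arg\omega=\theta$ at distance

$$\beta^{-1/2}\big(r-\tfrac1{12}K(p)r^3\big)$$

from the tip. We have $g=dr^2+J^2d\theta^2$ with $J=r-K(p)r^3/6+O(r^4)$. So $\Phi$ has the stretches in (ii).

Let $\psi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $[0,s_0]$ and to $1$ near $1$. In the coordinate $\zeta$, define

$$f_n(\zeta):=\Phi(\zeta)-\psi(s)\,s^3\big(\Phi(e^{i\phi})-e^{i\phi}\big).$$

This is the identity on $s=1$, and we extend it by the identity. Properties (i) and (ii) follow.

*First-order expansion.* By the usual subsequence argument, it suffices to prove (iii) with a uniform margin in every blow-up limit. Outside the disks, the log stretch divided by $\varepsilon$ tends to $m(U-\frac12)$, and Lemma 4.4(a) gives the margin.

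Now blow up at cones $p=p_n\to x$, and abbreviate $m=m(x)$. Eqns. 3 and 6 give $\varphi=-\varepsilon ms^2/3+o(\varepsilon)$. Hence $G_p\to m(G-\frac12)$, with $G$ as in Lemma 4.4, and

$$\omega=\zeta\big(1+\varepsilon m(\widehat G-\tfrac12)+o(\varepsilon)\big).$$

Eqn. 3 also gives $re^{i\theta}=z(1-K(p)|z|^2/12)+O(|z|^4)$. The $\omega$-coordinate of $\Phi(\zeta)$ is therefore

$$\zeta\big(1+\varepsilon m(\log s-\tfrac12-\tfrac29s^2)+o(\varepsilon)\big).$$

These expansions hold in $C^1$ on compact annuli. Combining them, we get $f_n=\zeta+\varepsilon mV+o(\varepsilon)$ in $C^1$ for $s_0\le s\le1$, where

$$V=\zeta\Big(\log s-\widehat G(\zeta)+s^2\big[-\tfrac29(1-\psi)+\psi\,\widehat G(e^{i\phi})\big]\Big).$$

Thus the log stretches divided by $\varepsilon$ tend to the eigenvalues of $m(e-\frac12I)$, where

$$e:=U I+\operatorname{sym}\nabla V.$$

*The strain.* In the polar frame, the symmetric gradient of a field $\zeta(A+iB)$ has diagonal entries $\partial_s(sA)$ and $A+\partial_\phi B$. Its off-diagonal entry is $\frac12(\partial_\phi A+s\,\partial_sB)$.

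The field $\zeta\log s$ contributes $\operatorname{diag}(1+\log s,\ \log s)$. Since $(\zeta\widehat G)'=G$, the field $-\zeta\widehat G$ contributes $-(\operatorname{Re}G)I$. Adding $UI$ to these two leaves $\operatorname{diag}(1,0)+\frac13s^2I$. For the last term of $V$, we use $\partial_\phi\widehat G=i(G-\widehat G)$. The result is

$$e=(1-s^2)\begin{pmatrix}1&0\\0&0\end{pmatrix}+s^2\left[(1-\psi)\begin{pmatrix}2/3&0\\0&1/9\end{pmatrix}+\psi E(\phi)+O(|s\psi'|)\right],$$

with an absolute implied constant.

By taking $s_0$ small, we can make $|s\psi'|$ as small as we like. By Lemma 4.4(b), we can thus arrange that the bracket has eigenvalues in $[0.004,0.996]$. The eigenvalues of $e$ then lie in $[0.004\,s_0^2,\ 1-0.004\,s_0^2]$. This proves (iii) with $\delta=0.002\,s_0^2$.

*Bijectivity.* Near each core, $f_n=\Phi$ is a local homeomorphism. Elsewhere, $f_n$ differs from the identity by a map with small local Lipschitz constant. So $f_n$ is a covering map of $M$. It is uniformly close to the identity, so it has degree one and is a homeomorphism. □

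### 5.4 Guarantees

*Proof of Theorem 4.1.* Take $k=|K|$. Then $m=\pm1$ is constant, $\varepsilon=|\chi|/n$, and every cone has $\beta=1-\chi/n$. We claim that, for large $n$, all stretches of $f_n$ lie between $\beta^{1/2}$ and $\beta^{-1/2}$.

Outside the cores, this follows from (iii), because $|\log\beta|=\varepsilon+O(\varepsilon^2)$. In a core, the two stretches in (ii) start at the two ends of the interval when $r=0$. Since $|K|$ is bounded away from zero, the $r^2$ terms dominate the $O(r^3)$ error. They move both stretches into the interval, because $K$ and $1-\beta$ have the same sign. By Eqn. 6, they move them by at most $(\frac13+o(1))\varepsilon$, which is less than the length of the interval.

Hence $\operatorname{dis}f_n\le\max(\beta,1/\beta)$. This equals the lower bound of Sec. 4.2. □

*Proof of Theorem 4.2.* For any admissible $k$, the log stretches in the cores are

$$\varepsilon m(p)\big(\tfrac12-\tfrac13s^2\big)+o(\varepsilon)\qquad\text{and}\qquad\varepsilon m(p)\big(-\tfrac12+\tfrac19s^2\big)+o(\varepsilon).$$

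Together with (iii), this gives $\log\operatorname{dis}f_n\le\varepsilon+o(\varepsilon)$. Hence $\limsup n(D_n-1)\le\frac1{2\pi}\int k\,dA$. Letting $k$ approach $|K|$ uniformly from above, and using Sec. 4.2, completes the proof. □

## 6 LIMITATIONS AND FUTURE WORK

The threshold $n_0$ comes from compactness arguments and is not explicit. The lower bound holds for every $n$, so it is natural to ask whether the round sphere has $D_n=n/(n-2)$ for all $n\ge3$. We have not proved this.

When $K$ has zeros we obtain only the leading term of $D_n-1$. We have not treated surfaces with boundary, or cone angles restricted to multiples of $\pi/2$. Our maps also give up conformality on disks of a definite relative size. It would be interesting to know how small these disks can be in an optimal map, and whether an optimal map can preserve area.

## A LOCAL PICTURE (DETAILS)

This appendix proves Lemma 4.4. We work in the coordinate $z$ of Eqn. 2, with $z_0=0$. Here $2.72<T\le\pi$ and $q:=e^{-T}<0.066$.

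The disks have radius $\varrho=\sqrt{2T/3}$, which is less than $T/2$ because $T>8/3$. Distinct points are at least $T$ apart, so the disks are disjoint.

### A.1 Inside the Disks

For $|y|\le T/2$, Eqn. 2 reads

$$U=c+\frac T4+\frac{y^2}T-\log|2\sin z|+\operatorname{Re}N(z),$$

where

$$N(z):=-\sum_{j\ge1}\Big[\log\big(1-e^{-2i(z-z_j)}\big)+\log\big(1-e^{2i(z-z_{-j})}\big)\Big].$$

Whatever the shifts of the rows,

$$|N(z)|\le\lambda(y):=-\sum_{j\ne0}\log\big(1-e^{-2|y-jT|}\big).$$

The function $\lambda$ is even and convex, so it increases on $[0,T/2]$. From $q<0.066$ we get

$$\lambda(0)=-2\sum_{j\ge1}\log(1-q^{2j})<0.009,$$

$$\lambda(T/2)=-\log(1-q)-2\sum_{j\ge1}\log(1-q^{2j+1})<0.069,$$

$$\frac2T\int_0^{T/2}\lambda\,dy=\frac1T\sum_{j\ge1}\frac{q^j}{j^2}<0.025.$$

Hence $|N|<0.069$ and $|\widehat N|<0.025$ on the disk.

Next write $-\log(\sin z/z)=z^2/6+S(z)$. The power series $S$ has nonnegative coefficients and begins in degree four. Evaluating it at $z^2=2\pi/3\ge\varrho^2$ gives $|S|<0.029$ and $|\widehat S|<0.029/5$ on the disk.

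Substitute $z=\varrho\zeta$, and use $y^2/T=\frac13(s^2-\operatorname{Re}\zeta^2)$. The choice of $c$ gives

$$U=-\log s+\tfrac13s^2-\tfrac16+\operatorname{Re}H,\qquad H:=\frac{T-3}9\,\zeta^2+S+N.$$

Since $|T-3|/9<0.032$, on the closed unit disk we have

$$|H|<0.032+0.029+0.069=0.13,$$

$$3|\widehat H|<0.032+0.018+0.075<0.13.$$

Now $G=-\frac16+H-i\operatorname{Im}H(0)$, with $|H(0)|<0.009$. In particular $|G|\le1$ on the disk. The function $G$ extends to $s<2$, because no other point of the pattern lies there. The entries of $E$ satisfy

$$|E_{11}-\tfrac56|<0.13,\qquad|E_{22}-\tfrac16|<0.13,\qquad|E_{12}|<0.14.$$

Each of the matrices $E-0.005I$ and $0.995I-E$ thus has one diagonal entry above $0.698$ and the other above $0.031$. Since $0.698\cdot0.031>0.14^2$, both are positive definite. Rotating $\zeta$ does not affect these bounds, so (b) follows.

### A.2 Outside the Disks

On the boundary circles, $U<\frac16+0.13<0.3$. Consider the function equal to $\max(U,0.3)$ outside the disks and to $0.3$ inside them. It is bounded and subharmonic on the plane, hence constant. This proves the upper bound in (a).

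For the lower bound, we may assume $0\le y\le T$. Put $v:=|y-T/2|$. Rows $0$ and $1$ contribute at least

$$\frac{v^2}T-\log\big[(1+qe^{2v})(1+qe^{-2v})\big]=-2\log(1+q)+\frac{v^2}T-\log\Big(1+\frac{\sinh^2v}{\cosh^2(T/2)}\Big).$$

By convexity of $\sinh$,

$$\frac{\sinh^2v}{\cosh^2(T/2)}\le\frac{4\tanh^2(T/2)}{T}\cdot\frac{v^2}T\le1.13\,\frac{v^2}T.$$

The middle coefficient decreases in $T$ because $\sinh T>2T$ in our range, so the last step needs checking only at $T=2.72$. Furthermore,

$$\min_{a\ge0}\big[a-\log(1+1.13a)\big]=1-\tfrac1{1.13}-\log1.13>-0.008.$$

The other rows contribute at least $-(q^2+q^4)/(1-q^2)>-0.005$.

Finally, $c-2\log(1+e^{-T})$ is concave in $T$. It exceeds $0.016$ at $T=2.72$ and $0.026$ at $T=\pi$. Therefore $U>0.016-0.008-0.005=0.003$. □

## B CONE POSITIONS (DETAILS)

This appendix proves Proposition 5.1. Lengths, areas, and derivatives now refer to $g_n$. Constants are independent of $n$.

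### B.1 Tiling by Rhombi

**Lemma B.1.** *There are a smooth function $t:M\to[\sqrt3/2,1]$ and, for large $n$, sets $Y_n$ of $n$ points with the following properties.*

*(a) In blow-up charts at $x_n\to x$, the counting measures of $Y_n$ converge along a subsequence to that of a row pattern of aspect $t(x)$.*

*(b) $M$ is partitioned into tiles and a bounded number of holes. All have bounded diameter, and each contains one point of $Y_n$. Each tile $Q$ has area $1+O(1/n)$, and its point $p$ satisfies*

$$\Big|\gamma(p)-\frac1{|Q|}\int_Q\gamma\Big|\le C\sup_Q\big(|\nabla^2\gamma|+n^{-1/2}|\nabla\gamma|\big)\tag{7}$$

*for every smooth function $\gamma$.*

*Proof. A coarse mesh.* Every closed oriented surface has a quadrilateral mesh whose vertices have valence $d\in\{3,4,6\}$. Use the cube in genus zero and a square grid in genus one. In genus two, use the double cover of the cube branched over six vertices. In higher genus, use unbranched covers of the genus two mesh.

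Such a complex of squares is a Riemann surface. Map it to $M$ by an orientation-preserving diffeomorphism that is holomorphic near the vertices. Near a vertex of valence $d$, the edges are then rays in the directions $a_j=e^{2\pi ij/d}$ of a holomorphic coordinate $z$.

Choose a smooth function $\alpha:M\to[\pi/3,2\pi/3]$ that equals $2\pi/d$ near each vertex, and $\pi/2$ outside small disjoint disks about the vertices. Set $t:=\sin\alpha$.

*Coordinates on a face.* Number the corners of a face $F$ counterclockwise. Let $\alpha_F$ equal $\alpha$ in the disks at corners 1 and 3, $\pi-\alpha$ in the disks at corners 2 and 4, and $\pi/2$ elsewhere.

Along the sides $12$ and $43$, let $A$ be the unit tangent. Along the sides $14$ and $23$, let $A$ be the unit tangent rotated by $-\alpha_F$. These prescriptions agree at the corners. They are never opposite to the first coordinate field of a parameterization of $F$ by a square, so they extend to a smooth unit field on $F$. Let $B$ be $A$ rotated by $\alpha_F$.

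By the Poincaré–Bendixson theorem, every trajectory of $A$ or of $B$ joins two opposite sides. Each $B$-trajectory crosses each $A$-trajectory exactly once, since all crossings have the same sign. The two families are therefore the coordinate lines of a diffeomorphism from $F$ to a rectangle. They meet at an angle whose sine is $t$.

*Shifting the faces.* Near a vertex, let $\ell_j$ be the real linear form with $\ell_j(a_j)=1$ and $\ell_j(a_{j+1})=0$. Note that $\ell_{j-1}(a_{j+1})=-1$. The face between the rays $a_j$ and $a_{j+1}$ is $\{\ell_{j-1}\le0\le\ell_j\}$.

Choose $h$, of order $n^{-1/2}$, so that $ha_0$ and $ha_1$ span unit area at the vertex. Let $\vartheta\ge0$ be a fixed cutoff supported in the chart, equal to $1$ near the vertex. Replace the face and its coordinates by their pullbacks under

$$z\mapsto z-\tfrac12h\,\vartheta(z)\,(a_j-a_{j+1}).$$

The face becomes $\{\ell_{j-1}\le h\vartheta/2\le\ell_j\}$.

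The cyclic sequence $j\mapsto\ell_j(z)$ samples a sinusoid of mean zero. Apart from ties, it crosses a nonnegative level upward exactly once, unless it stays below that level. So the shifted faces have disjoint interiors. They cover everything except a hole of bounded diameter around the vertex. We do this at every vertex, and put the vertices in $Y_n$.

*Cutting the faces.* Assign to each shifted face an integer $n_F$ within $O(1)$ of its area, so that $\sum n_F$ plus the number of vertices is $n$. By *mass* we mean area rescaled to have total $n_F$ on $F$. Cut the face along coordinate lines in three stages.

1. Cut along $B$-lines into about $n^{1/4}$ strips of nearly equal integer mass.
2. Let $I$ be the integral of $\sqrt t$ along one long side of a strip. Divide that side into $\lfloor I\rfloor$ arcs with equal integrals, and cut along $A$-lines at the division points. Move each cut to the nearest position at which the mass below it is an integer. The pieces have mass of order $n^{1/4}$, so their heights change by a factor $1+O(n^{-1/4})$.
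3. Cut each piece along $B$-lines into tiles of mass one.

On a piece, the metric is constant in the face coordinates up to a factor $1+o(1)$. Each tile is thus, up to $o(1)$, a parallelogram with unit area, one side of length $t^{-1/2}$, and an angle of sine $t$. Such a parallelogram is a rhombus of height $\sqrt t$.

Put in $Y_n$ the center of mass of each tile, computed in the face coordinates. These coordinates are uniformly smooth with respect to $g_1$, so Taylor's formula gives Eqn. 7. This proves (b).

*Limits.* We use three elementary facts about tilings by translates of a parallelogram.

- A quadrant spanned by two of its sides can only be tiled by the grid.
- A tiling of a half-plane bounded by a line parallel to a side consists of rows parallel to that line.
- A tiling of the plane consists of rows parallel to one of the sides.

The first two follow by filling in from the boundary. For the third, suppose that two tiles share only part of a side. Then the line through that side is forced, tile by tile, to be a union of sides, and the second fact applies. If no two tiles meet in this way, the tiling is the grid.

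If the distance from $x_n$ to the vertices tends to infinity, a subsequence of the tilings converges to a tiling of the plane, or of two complementary half-planes, by translates of unit-area rhombi of height $\sqrt{t(x)}$. Their centers form a row pattern of aspect $t(x)$.

Otherwise, we may assume that $x_n$ stays at bounded distance from a vertex. In units of $h$, the limiting faces are quadrants with apexes $(a_j-a_{j+1})/2$. Their tile centers are

$$b\,a_j+b'a_{j+1},\qquad b,b'\in\mathbb Z,\quad b\ge1,\quad b'\ge0.$$

Together with the vertex, these points list the lattice $\mathbb Za_0+\mathbb Za_1$ exactly once. This lattice is square for $d=4$ and hexagonal for $d=3,6$. In each case it is a row pattern of aspect $\sin(2\pi/d)$. This proves (a). □

### B.2 The Potential of the Tiling

Let $\mathcal G(x,y)$ be the Green's function of $g_1$, normalized to have a pole $-\log\operatorname{dist}(x,y)$. Put

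$$U_n^0(x):=\sum_{p\in Y_n}\mathcal G(x,p)-\int_M\mathcal G(x,y)\,dA_{g_n}(y).$$

This function solves Eqn. 4 for the set $Y_n$. We show that it has the right local shape, although its level may drift across the surface.

**Lemma B.2.** *There are smooth functions $b_n$ with $\sup|\nabla b_n|\to0$ such that the functions $U_n^0-b_n$ are asymptotic to rows.*

*Proof.* In holomorphic charts, $\mathcal G$ is $-\log|x-y|$ plus a smooth function. Hence

$$|\nabla_x\nabla_y^j\mathcal G|\le C\operatorname{dist}(x,y)^{-1-j},\qquad j=0,1,2.$$

In a blow-up chart, let $\eta_R$ be a radial mollifier of fixed radius $R\ge1$, and put $\gamma(y):=\int\eta_R(x)\nabla_x\mathcal G(x,y)\,dx$. For large $n$, we have $|\nabla^j\gamma|\le C(R+\rho)^{-1-j}$, where $\rho$ is the distance to the center of the chart and $C$ does not depend on $R$.

Since $\rho\le C\sqrt n$, Lemma B.1(b) shows that a tile at distance $\rho$ contributes at most

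$$C(R+\rho)^{-3}+Cn^{-1}(R+\rho)^{-1}$$

to $\int\eta_R\nabla U_n^0$. Each hole contributes at most $C/R$. Summing gives

$$\Big|\int\eta_R\nabla U_n^0\Big|\le C/R+Cn^{-1/2}.\tag{8}$$

Without mollifying, the same estimate shows that distant tiles and holes make a bounded contribution to $\nabla U_n^0$. The boundedly many nearby ones contribute integrable singularities. So $\int|\nabla U_n^0|\le C$ over every unit ball.

Consider a blow-up at $x_n\to x$. After passing to a subsequence and subtracting constants $c_n$, the functions $U_n^0$ converge in $L^1_{\rm loc}$ to some $U'$. By Lemma B.1(a), $U'$ has the same Laplacian as a row potential $U$ of aspect $t(x)$. The field $\nabla(U'-U)$ is harmonic and has bounded integrals over unit balls, so it is constant. Eqn. 8 and the bound $\int\eta_R\nabla U=O(1/R)$ show that this constant is zero. After adjusting $c_n$, we have $U_n^0-c_n\to U$.

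It remains to choose the levels coherently. By Eqn. 2, the mean of $U$ over every axis-parallel $\pi\times T$ rectangle of the $z$-plane is $\overline U(t):=c+T/12$. Consequently

$$\|\eta_R*U-\overline U(t)\|_{C^1}\le C/R.$$

Define $b_{n,R}(x)$ as the weighted mean of $U_n^0$ with weight $\eta_R(\operatorname{dist}(x,\cdot))$, minus $\overline U(t(x))$. In the blow-up above, $b_{n,R}-c_n$ tends to $\eta_R*U-\overline U(t(x))$ in $C^1_{\rm loc}$.

Fix a metric on $L^1_{\rm loc}$. Let $\Lambda_{n,R}$ be $\sup|\nabla b_{n,R}|$ plus the supremum, over all blow-up charts, of the distance from $U_n^0-b_{n,R}$ to the compact set of row potentials. We have shown that $\limsup_n\Lambda_{n,R}\to0$ as $R\to\infty$. Choose $R_n\to\infty$ so slowly that $\Lambda_{n,R_n}\to0$, and set $b_n:=b_{n,R_n}$. □

### B.3 Removing the Drift

*Proof of Proposition 5.1.* Let $\mathcal L$ be the holomorphic line bundle of the divisor $Y_n$, with canonical section $\sigma_0$. The formula $|\sigma_0|=e^{-U_n^0}$ defines a smooth Hermitian metric on $\mathcal L$, with constant curvature $2\pi$ relative to $g_n$.

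Set $\sigma_1:=e^{b_n}\sigma_0$. By Lemma B.2, in every blow-up a subsequence of $|\sigma_1|$ converges locally uniformly to $e^{-U}$, for a row potential $U$. In particular, $\sup|\sigma_1|$ is bounded. Hence $\bar\partial\sigma_1=\sigma_1\,\bar\partial b_n$ tends uniformly to zero.

On $\mathcal L$-valued $(0,1)$-forms, the Bochner–Kodaira formula reads

$$2\bar\partial\bar\partial^*=\nabla^*\nabla+2\pi+K_{g_n}.$$

Since $K_{g_n}=O(1/n)$, this operator is invertible for large $n$. Solve $\bar\partial\bar\partial^*\xi=\bar\partial\sigma_1$. At a maximum of $|\xi|$ we have $\operatorname{Re}\langle\nabla^*\nabla\xi,\xi\rangle\ge0$, so

$$\sup|\xi|\le\sup|\bar\partial\sigma_1|.$$

On unit balls, the metric and the connection have uniformly bounded coefficients in suitable unitary frames. Interior $W^{2,4}$ estimates therefore give $\sup|\nabla\xi|\to0$.

The section $\sigma:=\sigma_1-\bar\partial^*\xi$ is holomorphic, and $\sup|\sigma-\sigma_1|\to0$. So $|\sigma|$ has the same blow-up limits $e^{-U}$ as $|\sigma_1|$. These limits vanish only to first order. By the theorems of Montel and Hurwitz, applied in local holomorphic frames, all zeros of $\sigma$ are simple for large $n$, and $-\log|\sigma|\to U$ in $L^1_{\rm loc}$.

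Since $\mathcal L$ has degree $n$, the section $\sigma$ has exactly $n$ zeros. Take $X_n$ to be its zero set and $U_n:=-\log|\sigma|$. Then $U_n$ solves Eqn. 4, and the functions $U_n$ are asymptotic to rows. □
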